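\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dom}{\trianglelefteq}

\begin{document}

\title{The memory cost of heterogeneity in subspace change point detection for sparse dynamic networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Zhang, Sun and Wang (2023) detect changes in the latent subspace of $T$ networks on $n$ nodes whose edge probabilities, at most $\rho$, otherwise vary freely. When $d=n\rho$ is small, their method needs a spacing of about $d^{-2}$ between change points, while their lower bound is about $d^{-1}$. They suggest that the extra factor is the cost of allowing indefinite probability matrices. We prove this, without any computational conjecture, for one-pass procedures with small memory. Throughout, edges are independent, and the normalized signal strength and the jump size are fixed. For $d\le 1/32$, every procedure that keeps $s\ge\log_2T$ bits needs a spacing of order at least $d^{-1}+n/(s^2d^2)$. For $s$ between a polylogarithm and $n^{1/2-\eta}$, a polynomial-time method attains this bound, whereas the optimal spacing for positive semidefinite layers is $n/(s^2d)$, both up to logarithms. More memory removes the gap. For $\rho\ge n^{-2+\eta}$, an exhaustive-search method reaches spacing $n^{\eta}/d$ with $\rho^{-1/2}$ bits, and this memory is optimal within a factor $n^{\eta/2}$, again up to logarithms. The exact trade-off between $\sqrt n$ and $\rho^{-1/2}$ bits is left open.
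\end{abstract}

\section{Introduction}

In many dynamic networks the strength of the interactions fluctuates from one snapshot to the next, while the roles of the nodes persist. Methods built on piecewise constant probability matrices, such as that of \citet{Wang2021}, treat each fluctuation as a change. \citet{Zhang2023} instead let consecutive layers share an invariant subspace, as in \citet{Arroyo2021}, and look for the times at which this subspace moves.

Their theory leaves a gap for sparse networks. Let $\rho$ bound the edge probabilities, let $d=n\rho\le1$, and fix the signal strength and the jump size. Up to logarithms, their subspace tracking method is consistent when the change points are $d^{-2}$ apart, and they show that no method is consistent when the spacing is below $d^{-1}$. Their Remark 1 suggests that the extra factor $d^{-1}$ is due to layers that are not positive semidefinite, whose signals can cancel when added.

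The closest result on this question is due to \citet{LeiZhangZhu2024}. For community detection in a two-block multi-layer model, they show that about $d^{-1}$ layers suffice statistically. They also show that polynomial-time methods need about $d^{-2}$ layers if the low-degree conjecture holds. \citet{Agterberg2026} studies statistical and computational limits for estimating common subspaces. These works restrict running time. A tracking method has another natural resource, the memory that it carries from one layer to the next, and for memory one can prove unconditional lower bounds.

Such bounds are known for several related problems. \citet{KKS2015}, building on \citet{Gavinsky2007}, show that about $\sqrt n$ bits are needed to detect a planted cut from a nearly linear number of random edges. \citet{Saxena2023} extend the $\sqrt n$ bound to other constraints. Trade-offs between memory and sample size have been obtained for sparse parities \citep{GKR2020}, tensor PCA \citep{Dudeja2024}, planted structures \citep{GHPS2026}, correlation clustering \citep{GHP2026} and clustering oracles \citep{Shen2026}. Our setting differs in two ways. Each observation is a whole network, whose edges share an unknown connectivity matrix. In addition, this matrix may change arbitrarily at every step, so an algorithm cannot rely on seeing the same distribution twice.

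In this paper, we bound the spacing needed by one-pass procedures with $s$ bits of memory. We assume independent edges, $d\le1/32$, and fixed signal strength and jump size. Our main result is the lower bound
\[
\text{spacing}\ \ge\ c\Big(\frac1d+\frac{n}{s^2d^2}\Big)\qquad\text{for every } s\ge\log_2T,
\]
which holds with unlimited computation. Thus the spacing $d^{-2}$ of \citet{Zhang2023} is out of reach with $o(\sqrt n)$ bits, and shortening it by a factor $x$ requires order $\sqrt{xn}$ bits.

Two algorithms, both valid over the whole model class, complement this bound. The first matches it up to logarithms for $s$ between a polylogarithm and $n^{1/2-\eta}$. In the same range, the optimal spacing for positive semidefinite layers is $n/(s^2d)$ up to logarithms, so the ratio is the suggested factor $d^{-1}$. The second algorithm applies when $\rho\ge n^{-2+\eta}$ and uses exhaustive search. It comes within a factor $n^\eta$ of the spacing $d^{-1}$ with about $\rho^{-1/2}$ bits. Neither algorithm uses enough memory to store a single eigenvector.

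The lower bound borrows the random layer signs of \citet{LeiZhangZhu2024}, and the use of hypercontractivity and path counting from \citet{Gavinsky2007} and \citet{KKS2015}. Its positive semidefinite case is a quantitative form of their argument and serves as a benchmark. To go beyond $\sqrt n$ bits, we follow over time an exponential moment of the squared overlap between two copies of the hidden labels. Splitting a second moment according to the overlap is familiar from \citet{Bandeira2022}; here it is the memory bound that controls large overlaps. The algorithms use the bias-adjusted squares of \citet{LeiLin2023}. They also use the idea of estimating a small Gram matrix from collisions of walks started at sampled nodes \citep{Chiplunkar2018}.

Section 2 describes the model and the algorithms. Section 3 states their guarantees and the lower bound, and Section 4 lists what remains open. All proofs are in the Appendix.

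\paragraph{Notations.} We write $[n]=\{1,\dots,n\}$. For a matrix $\bm B$, $\|\bm B\|$ and $\|\bm B\|_F$ are its spectral and Frobenius norms, $\sigma_j(\bm B)$ is its $j$-th largest singular value, and $\Pi(\bm B)$ is the orthogonal projection onto its column space. For a list $I$ of indices, $\bm B_I$ consists of the rows listed in $I$. The Hausdorff distance between finite sets is $H(\cdot,\cdot)$; it is infinite if exactly one set is empty.

\section{Proposed method}

We observe symmetric adjacency matrices $\bm A_1,\dots,\bm A_T$ on $n$ nodes. All edges are independent, with probabilities given by symmetric matrices $\bm P_1,\dots,\bm P_T$. Self-loops may or may not be observed. The lower bound covers both cases, and the algorithms delete them. The change points are
\[
\Gamma=\{t\ge2:\Pi(\bm P_t)\ne\Pi(\bm P_{t-1})\}=\{\tau_1<\dots<\tau_K\},
\]
and we put $\tau_0=1$ and $\tau_{K+1}=T+1$. On a segment $[\tau_{i-1},\tau_i)$ of rank $R$ we can write
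\begin{equation}\label{eq:model}
\bm P_t=\rho\,\bm F\bm M_t\bm F^\top,\qquad \bm F\in\mathbb R^{n\times R},\quad \bm F^\top\bm F=n\bm I_R ,
\end{equation}
where $\bm F$ is fixed and the invertible symmetric matrix $\bm M_t$ depends on $t$. Throughout, $d=n\rho$.

An \emph{$s$-bit tracker} has a state $S_t\in\{0,1\}^s$. At time $t$ it reads $S_{t-1}$ and all of $\bm A_t$, computes $S_t$, and may announce some elements of $[T]$. Past layers and past announcements cannot be read again. Its estimate $\widehat\Gamma$ is the set of all announced points. The update may be any randomized function, and may depend on $t$ and on the parameters of the model class. Only the memory kept between layers is charged.

\subsection{A sparse detection statistic}

The first lemma shows that a subspace change is visible on a constant number of random nodes, which we call anchors.

\begin{lemma}\label{lem:anchor}
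For $\alpha,\delta\in(0,1]$ there is an integer $k=k(\alpha,\delta)\ge2$ with the following property. Let $\bm F$ and $\bm F'$ be normalized as in \eqref{eq:model}, with possibly different ranks and with rows of norm at most $1/\alpha$. Let $I$ be a list of $k$ independent uniform nodes. Then each of the events
\[
\sigma_R(\bm F_I)^2\ge k/2,\qquad
\|\Pi(\bm F_I)-\Pi(\bm F'_I)\|_F^2\ge\|\Pi(\bm F)-\Pi(\bm F')\|_F^2-\delta/4
\]
has probability at least $0.99$.
\end{lemma}

We therefore estimate the $k\times k$ matrix $\Pi(\bm F_I)$. Edges between anchors are too rare for this, so we first spread each anchor over a larger set of nodes. Let $\bm D_t$ be the diagonal matrix of degrees of $\bm A_t$. For $\Omega\subset[n]$, let $\bm A_t^\Omega$ be $\bm A_t$ without the edges that have both ends in $\Omega$. To a block $\mathcal B$ of $L$ consecutive layers we attach a matrix $\bm N$, a \emph{gain} $B$ and, when the block lies in one segment, an $R\times R$ matrix $\bm G$. There are two types:
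\begin{align*}
\text{Type I:}\quad&\bm N=\sum_{t\in\mathcal B}(\bm A_t^2-\bm D_t),&&B=Ld^2,&&\bm G=\frac1L\sum_{t\in\mathcal B}\bm M_t^2;\\
\text{Type II:}\quad&\bm N=\sum_{t\in J}\bm A_t^\Omega\ \text{ for some }J\subset\mathcal B,&&B=Ld,&&\bm G=\frac1L\sum_{t\in J}\bm M_t .
\end{align*}
A Type II block is \emph{full} if $J=\mathcal B$ and $\Omega=\emptyset$.

Take $\ell$ consecutive blocks of gain $B$, followed by one block of gain $B'$. Let $\bm E_I$ be the $n\times k$ matrix whose columns are the coordinate vectors of the anchors, and define
\begin{equation}\label{eq:stat}
\bm X=B^{-\ell}\bm N_\ell\cdots\bm N_1\bm E_I,\qquad
\bm Z=\frac n{B'}\,\bm X^\top\bm N_{\ell+1}\bm X .
\end{equation}
Given a constant $g>0$, a \emph{measurement} returns the projection onto the eigenvectors of $\bm Z$ whose eigenvalues exceed $kg^{2\ell+1}/4$ in absolute value. The result is rounded to a constant number of bits, with Frobenius error at most $\sqrt\delta/16$.

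Each iterate $\bm N_j\cdots\bm N_1\bm E_I$ has nonnegative integer entries and can be accumulated layer by layer from the previous iterate. We store it as a list of (node, anchor) pairs with repetitions. The length of this list is the sum of the entries, which we call the mass. If the storage exceeds a preset cap, the measurement is abandoned and returns zero.

\subsection{Detection algorithm}

Let $r=\lceil7\log(nT)\rceil$, and draw independent anchor lists $I_1,\dots,I_r$. Cut time into epochs of equal length $W_0$, each consisting of $r$ consecutive measurements, one for each list. An incomplete last epoch is ignored. Let $\widehat\Pi_{e,i}$ be the output of measurement $i$ in epoch $e$. We flag epoch $e$ if both of its neighbors exist and
\begin{equation}\label{eq:flag}
\|\widehat\Pi_{e-1,i}-\widehat\Pi_{e+1,i}\|_F>\sqrt\delta/2
\end{equation}
for more than half of the $i\in[r]$. When epoch $e$ is flagged, we announce $eW_0$ and ignore any flags on epochs $e+1$ and $e+2$.

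The \emph{basic tracker} uses Type I blocks. If the layers are known to be positive semidefinite, it uses full Type II blocks instead.

A Type II block reaches a given gain $1/d$ times faster than a Type I block, but for indefinite layers its matrix $\bm G$ may be singular. The \emph{refined tracker} avoids this by adding only layers with similar $\bm M_t$. It replaces each measurement by the following three steps. All blocks have the same length $L$, and the constant $h$ and the cells are specified in the proof of Theorem \ref{thm:refined}.

\begin{enumerate}
\item \emph{Record.} Compute $\bm X$ from $\ell$ full Type II blocks, and store every edge used, with its time within the block. Let $\Omega$ be the set of nonzero rows of $\bm X$. For any choice $J=(J_1,\dots,J_\ell)$ of subsets of these blocks, the stored edges determine the matrix $\bm X(J)$ obtained from $\bm N_j=\sum_{t\in J_j}\bm A_t$.
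\item \emph{Select.} In the next block, store the edges inside $\Omega$ with their times. They determine $\bm Y_t(J)=\rho^{-1}\bm X(J)^\top\bm A_t\bm X(J)$ for every $J$. The score of $J$ is the largest $j$ such that $\sigma_j(\bm Y_t(J))\ge h$ for at least half of the layers, or zero if there is no such $j$. Let $\widehat J$ maximize the score.
\item \emph{Measure.} In each of $\ell+1$ further blocks, label layer $t$ by the cell of a fixed finite partition that contains $\bm Y_t(\widehat J)$. Compute the measurement \eqref{eq:stat} from the Type II matrices that sum $\bm A_t^\Omega$ over the most frequent label of each block. To do so in one pass, keep one partial result per label until the block ends.
\end{enumerate}

\section{Theory}

Fix constants $\alpha\in(0,1/3]$ and $\delta\in(0,1]$.

\begin{assumption}\label{as:signal}
Every $\bm P_t$ is nonzero, has entries in $[0,\rho]$, and has all its nonzero singular values at least $\alpha n\rho$.
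\end{assumption}

\begin{assumption}\label{as:spacing}
Every segment has at least $\Delta$ layers, and $\|\Pi(\bm P_\tau)-\Pi(\bm P_{\tau-1})\|_F^2\ge\delta$ for every $\tau\in\Gamma$.
\end{assumption}

Let $\mathcal P(\Delta)$ be the class of sequences that satisfy both assumptions, and let $\mathcal P_+(\Delta)$ be the subclass in which every $\bm P_t$ is positive semidefinite. The first is the model of \citet{Zhang2023} with their $\alpha_n$ and $\delta^*_{\min}$ bounded below. The instance in their lower bound is also of this kind. To treat the two classes together, we write $(\mathcal Q,\nu)$ for either of the pairs
\[
(\mathcal P,\ d^2)\qquad\text{and}\qquad(\mathcal P_+,\ d).
\]
Trackers know $n,T,\rho,\alpha$ and $\delta$, but not the ranks or the number of change points.

Since $\|\bm P_t\|\le n\rho$, the singular values of $\bm M_t$ lie in $[\alpha,1]$. The $i$-th row $\bm f_i$ of $\bm F$ satisfies $\|\bm M_t\bm f_i\|^2=n^{-1}\sum_j(P_{t,ij}/\rho)^2\le1$. Hence $\|\bm f_i\|\le1/\alpha$ and $R\le\alpha^{-2}$, and Lemma \ref{lem:anchor} applies.

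Below, a quantity is $O_P(x)$ if, for every $\epsilon>0$, its norm exceeds $Cx$ with probability at most $\epsilon$, where $C$ depends only on $\epsilon,\alpha,k$ and $\ell$.

\begin{proposition}\label{prop:power}
Suppose that Assumption \ref{as:signal} holds, $d\le1$ and $1\le B^\ell\le n$. Suppose that the blocks in \eqref{eq:stat} lie in one segment, and that $I$, $\Omega$ and the subsets $J$ are nonrandom, with $\Omega=\emptyset$ for Type I blocks. Put $\varepsilon=B^{-1/2}+|\Omega|/n$ and $\bm U=\bm G_\ell\cdots\bm G_1\bm F_I^\top$. Then the $j$-th iterate has expected mass at most $kB^j$, every column $\bm x$ of $\bm X$ has $\|\bm x\|_1=O_P(1)$ and $\|\bm x\|^2=O_P(B^{-\ell})$, and
\[
\bm F^\top\bm X=\bm U+O_P(\varepsilon),\qquad
\bm Z=\bm U^\top\bm G_{\ell+1}\bm U+O_P\Big(\varepsilon+\sqrt{\frac{n}{B'B^{2\ell}}}\Big).
\]
\end{proposition}

The matrices $\bm G_j$ are unknown and differ from block to block. As long as they are invertible, however, $\bm U^\top\bm G_{\ell+1}\bm U$ has the same column space as $\bm F_I$.

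We say that a tracker \emph{has accuracy $W$} on a class if, for every member of the class, with probability at least $1-(nT)^{-1}$ it announces exactly $K$ points $\widehat\tau_1<\dots<\widehat\tau_K$ and $|\widehat\tau_i-\tau_i|\le W$ for all $i$.

\begin{theorem}\label{thm:basic}
For $\eta\in(0,1/2)$ there is $C=C(\alpha,\delta,\eta)$ such that the following holds for both pairs $(\mathcal Q,\nu)$. Suppose that $n\ge C$, $d\le1$ and $C\log(n)\log(nT)\le s\le n^{1/2-\eta}$, and put
\[
W=C\,\frac{n}{s^2\nu}\,\log^2(n)\log(nT).
\]
The basic tracker can be tuned to use at most $s$ bits and polynomial time, and to have accuracy $W$ on $\mathcal Q(\Delta)$ for every $\Delta\ge6W$.
\end{theorem}

For small $\eta$ and $s=n^{1/2-\eta}$, Theorem \ref{thm:basic} nearly recovers the spacing $d^{-2}$ of \citet{Zhang2023} with fewer than $\sqrt n$ bits. The next result goes below that spacing when $d$ is polynomially small.

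\begin{theorem}\label{thm:refined}
For $\eta\in(0,1/2)$ there is $C=C(\alpha,\delta,\eta)$ such that the following holds. Suppose that $n\ge C$ and $n^{-2+\eta}\le\rho\le1/n$, and put $W=n^\eta\log(nT)/d$. The refined tracker can be tuned to use at most
\[
C\rho^{-1/2}\log^2n+C\log(n)\log(nT)
\]
bits, and to have accuracy $W$ on $\mathcal P(\Delta)$ for every $\Delta\ge6W$.
\end{theorem}

The search over $J$ takes time exponential in the block length, so Theorem \ref{thm:refined} concerns memory only. We now state the main result, which limits every tracker whatever its running time.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for both pairs $(\mathcal Q,\nu)$. Suppose that $n\ge120$, $d\le1/32$ and $s\ge\log_2T$. If $\Delta$ is an integer with $1\le\Delta\le T/3$ and
\[
\Delta\le c\Big(\frac1d+\frac{n}{s^2\nu}\Big),
\]
then every $s$-bit tracker satisfies
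\[
\sup_{\mathcal Q(\Delta)}\Prb\big(H(\widehat\Gamma,\Gamma)\ge\Delta/2\big)\ge\frac13 .
\]
\end{theorem}

The hard instances are block models of rank at most two. In the range of Theorem \ref{thm:basic}, with $d\le1/32$, the two theorems determine the smallest workable spacing within a factor of order $\log^2(n)\log(nT)$. It is $n/(s^2d^2)$ for $\mathcal P$ and $n/(s^2d)$ for $\mathcal P_+$. At the spacing $6W$ of Theorem \ref{thm:refined}, Theorem \ref{thm:lower} requires $\rho^{-1/2}n^{-\eta/2}$ bits up to logarithms, so the refined tracker is also close to optimal.

\begin{remark}
Let $d=n^{-a}$ with $0<a<1$, let $\Delta=\lceil n^b\rceil$ with $b>0$, and let $T\ge3\Delta$ be polynomial in $n$. Consistency, meaning $H(\widehat\Gamma,\Gamma)/\Delta\to0$ in probability uniformly over the class, is impossible for $b<a$. For $b>a$, the three theorems give the following exponents of $n$ for the least memory that allows consistency.
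\begin{center}
\begin{tabular}{lcc}
\toprule
&$a<b\le2a$&$b>2a$\\
\midrule
$\mathcal P_+$&$(1+a-b)/2$&$\max\{1+a-b,0\}/2$\\
$\mathcal P$&between $(1+2a-b)/2$ and $(1+a)/2$&$\max\{1+2a-b,0\}/2$\\
\bottomrule
\end{tabular}
\end{center}
Thus indefinite layers need polynomially more memory for every $b\in(a,1+2a)$. The two bounds in the undetermined entry meet as $b$ decreases to $a$.
\end{remark}

\section{Conclusion}

For sparse networks with fixed signal strength and jump size, the factor $(n\rho)^{-1}$ between the bounds of \citet{Zhang2023} can be traded against memory. Up to logarithms, it is exactly the cost of indefinite layers for memory between a polylogarithm and $n^{1/2-\eta}$. When $\rho\ge n^{-2+\eta}$, about $\rho^{-1/2}$ bits remove it up to a factor $n^\eta$, and substantially fewer do not. We do not know whether Theorem \ref{thm:lower} is attained for $\sqrt n\ll s\ll\rho^{-1/2}$. We have also not determined the dependence on $\alpha$ and $\delta$ when they vanish, or the effect of allowing several passes.

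\section*{Appendix A: Technical proofs}

\noindent\textbf{Proof of Lemma \ref{lem:anchor}.}
The ranks $R$ and $R'$ are at most $\alpha^{-2}$. The matrices $\bm\Sigma_1=\bm F_I^\top\bm F_I/k$, $\bm\Sigma_2=\bm F_I'^\top\bm F'_I/k$ and $\bm\Sigma_{12}=\bm F_I^\top\bm F'_I/k$ are averages of independent matrices with entries bounded by $\alpha^{-2}$. Their means are $\bm I_R$, $\bm I_{R'}$ and $\bm F^\top\bm F'/n$. By Chebyshev's inequality, all three are within $C(\alpha)k^{-1/2}$ of their means with probability at least $0.99$. When $\bm\Sigma_1$ and $\bm\Sigma_2$ are invertible,
\[
\|\Pi(\bm F_I)-\Pi(\bm F_I')\|_F^2=R+R'-2\tr\big(\bm\Sigma_1^{-1}\bm\Sigma_{12}\bm\Sigma_2^{-1}\bm\Sigma_{12}^\top\big).
\]
At the means, the right side equals $\|\Pi(\bm F)-\Pi(\bm F')\|_F^2$. It is Lipschitz near the means, with a constant depending only on $\alpha$. Both claims follow for large $k$. \hfill$\blacksquare$

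\bigskip
\noindent\textbf{Proof of Proposition \ref{prop:power}.}
We first bound the mean and the variance of one block with gain $B$. Let $\bm Q=\E\bm N/B$ and $\bm{\mathcal E}=\bm Q-\bm F\bm G\bm F^\top/n$. For both types,
\begin{equation}\label{eq:mean}
0\le Q_{ij}\le\frac1n,\qquad
n|\mathcal E_{ij}|\le\mathbf 1\{i=j\}+\mathbf 1\{i,j\in\Omega\}+\frac2n .
\end{equation}
For Type II this follows from \eqref{eq:model}. For Type I, note that $\bm P_t^2=n\rho^2\bm F\bm M_t^2\bm F^\top$, that $\bm A_t^2-\bm D_t$ has zero diagonal, and that its $(i,j)$ entry has mean $\sum_{l\ne i,j}P_{t,il}P_{t,lj}$ for $i\ne j$.

Next, for all fixed $\bm x,\bm y\in\mathbb R^n$,
\begin{equation}\label{eq:var}
\Var(\bm x^\top\bm N\bm y)\le10\,\frac Bn\,\|\bm x\|^2\|\bm y\|^2 .
\end{equation}
To see this, take unit vectors, so that $\sum_{i<j}(x_iy_j+x_jy_i)^2\le2$. One layer of a Type II block then contributes at most $2\rho$. One layer of a Type I block contributes the variance of $\sum x_iy_jA_{il}A_{lj}$, summed over distinct $i,l,j$. Expand this sum in the centered edge variables; distinct monomials are uncorrelated. The monomial of the two edges $il$ and $lj$ has coefficient $x_iy_j+x_jy_i$, so the quadratic part has variance at most $2n\rho^2$. The coefficient of the single edge $il$ is at most
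\[
\rho\big\{(|x_i|+|x_l|)\|\bm y\|_1+(|y_i|+|y_l|)\|\bm x\|_1\big\}
\]
in absolute value, so the linear part has variance at most $8n^2\rho^3\le8n\rho^2$. Summing over layers gives \eqref{eq:var}.

Let $\bm x_0$ be a column of $\bm E_I$ and let $\bm x_j=\bm N_j\bm x_{j-1}/B$. These vectors are nonnegative, and $\bm N_j$ is independent of $\bm x_{j-1}$. Write $\bm x(\Omega)=\sum_{i\in\Omega}x_i$. By \eqref{eq:mean}, $\E\|\bm x_j\|_1\le1$ and $\E\,\bm x_\ell(\Omega)\le|\Omega|/n$. This gives the claims on the mass and the $\ell_1$ norm. By \eqref{eq:mean} and \eqref{eq:var},
\[
\E\big(\|\bm x_j\|^2\mid\bm x_{j-1}\big)\le\|\bm x_{j-1}\|_1^2/n+10\|\bm x_{j-1}\|^2/B .
\]
As $B^j\le n$, induction and Markov's inequality give $\|\bm x_j\|^2=O_P(B^{-j})$.

Now decompose
\[
\bm F^\top\bm x_j=\bm G_j\bm F^\top\bm x_{j-1}+\bm F^\top\bm{\mathcal E}_j\bm x_{j-1}+\bm F^\top(\bm N_j/B-\bm Q_j)\bm x_{j-1}.
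\]
The second term has norm at most $\alpha^{-1}(3+|\Omega|)\|\bm x_{j-1}\|_1/n$. Each column of $\bm F$ has squared norm $n$, so the third term has conditional second moment at most $10R\|\bm x_{j-1}\|^2/B$. Both terms are $O_P(\varepsilon)$. Since $\|\bm G_j\|\le1$, iterating gives $\bm F^\top\bm X=\bm U+O_P(\varepsilon)$.

Finally, let $\bm x$ and $\bm y$ be columns of $\bm X$, possibly equal. Given $\bm X$, the corresponding entry of $\bm Z$ has variance at most $10(n/B')\|\bm x\|^2\|\bm y\|^2=O_P(n/(B'B^{2\ell}))$. By \eqref{eq:mean}, its mean differs from $\bm x^\top\bm F\bm G_{\ell+1}\bm F^\top\bm y$ by at most
\[
\|\bm x\|\|\bm y\|+\bm x(\Omega)\bm y(\Omega)+2\|\bm x\|_1\|\bm y\|_1/n=O_P(\varepsilon).
\]
Substituting the expansion of $\bm F^\top\bm X$ completes the proof. \hfill$\blacksquare$

\bigskip
Call a measurement \emph{reliable} if, whenever its layers lie in one segment, its output is within $\sqrt\delta/8$ of $\Pi(\bm F_I)$ in Frobenius norm with probability at least $0.95$. The probability is over both the anchors and the data.

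\begin{lemma}\label{lem:scan}
If the measurements are reliable on a class $\mathcal Q(\Delta)$ with $\Delta\ge6W_0$, then the algorithm of Section 2.2 has accuracy $W_0$ on that class. It uses $O(\log(n)\log(nT))$ bits in addition to the memory of one measurement.
\end{lemma}

\noindent\textbf{Proof.}
Suppose that each of the epochs $e-1$ and $e+1$ lies in a single segment. These two segments are equal or adjacent. With probability at least $0.89$, the left side of \eqref{eq:flag} is at most $\sqrt\delta/4$ if they are equal, and at least $\sqrt{3\delta/4}-\sqrt\delta/4>\sqrt\delta/2$ if they are adjacent. The second case uses Lemma \ref{lem:anchor}. The $r$ comparisons are independent, so Hoeffding's inequality bounds the probability of a wrong majority by $e^{-0.3r}\le(nT)^{-2}$. Hence all such decisions are correct with probability at least $1-(nT)^{-1}$.

On this event, the epoch $e_\tau$ containing a change point $\tau$ is flagged, and every flagged epoch is within one of some $e_\tau$. Distinct values of $e_\tau$ differ by at least six. So each change point causes exactly one announcement, equal to $(e_\tau-1)W_0$ or $e_\tau W_0$, and there are no others. The extra memory holds the anchors and the outputs of three epochs. \hfill$\blacksquare$

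\bigskip
The next two proofs share one observation. Suppose that $\sigma_R(\bm F_I)^2\ge k/2$ and that $\sigma_R(\bm G_j)\ge g$ for all $j\le\ell+1$. Then $\bm Z^*=\bm U^\top\bm G_{\ell+1}\bm U$ has the column space of $\bm F_I$, and its nonzero singular values are at least $kg^{2\ell+1}/2$. By the Weyl and Davis--Kahan inequalities, there is $\epsilon_0=\epsilon_0(k,g,\ell,\delta)>0$ such that
\begin{equation}\label{eq:dk}
\|\bm Z-\bm Z^*\|\le\epsilon_0\quad\Longrightarrow\quad\text{the rounded output is within $\sqrt\delta/8$ of }\Pi(\bm F_I).
\end{equation}

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:basic}.}
Take $\ell=\lceil1/\eta\rceil$, $g=\alpha^2$ and $p=s/(C_1\log n)$. Give the first $\ell$ blocks $\lceil p^{1/\ell}/\nu\rceil$ layers each, and the last block $\lceil C_2n/(p^2\nu)\rceil$ layers. Here $C_1$ and $C_2$ are large constants. Taking $C\ge C_1$ ensures $p\ge\log n$. Since $\nu\le1$,
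\[
p\le B^\ell\le2^\ell p\le n,\qquad n/(B'B^{2\ell})\le1/C_2 .
\]
Each $\bm G_j$ is an average of positive definite matrices with eigenvalues at least $\alpha^2$, so $\sigma_R(\bm G_j)\ge g$. By Proposition \ref{prop:power}, $\|\bm Z-\bm Z^*\|\le\epsilon_0$ with probability at least $0.99$ once $C_2$ and $n$ are large. Cap the mass of each iterate at $100k\ell B^\ell$. By Markov's inequality, the cap is exceeded with probability at most $0.01$. Lemma \ref{lem:anchor} and \eqref{eq:dk} now show that the measurement is reliable.

Two iterates take $O(p\log n)$ bits, and the $k^2$ integer counters for $\bm Z$ take $O(\log(nT))$ bits. Including the memory in Lemma \ref{lem:scan}, the total is at most $s$ when $C_1$ and $C$ are large. Finally, $p^{1/\ell}\le n^{\eta/2}\le n/p^2$, so a measurement uses $O(n/(p^2\nu))$ layers. Thus $W_0\le W$, and Lemma \ref{lem:scan} applies. \hfill$\blacksquare$

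\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:refined}.}
Take $\ell=\lceil3/\eta\rceil$, $p=\rho^{-1/2}\log n$ and $L=\lceil p^{1/\ell}/d\rceil$. Then
\[
p\le B^\ell\le2^\ell p=o(n),\qquad B\le2n^{\eta/3},\qquad B\to\infty .
\]
All limits in this proof are as $n\to\infty$, uniformly over $\rho$ and over the class. Consider a measurement within one segment, and fix anchors with $\sigma_R(\bm F_I)^2\ge k/2$. We analyze the three steps without a storage cap and impose the cap at the end.

\emph{Step 1: a good candidate exists.} Partition the symmetric $R\times R$ matrices of norm at most one into at most $K_0=K_0(\alpha)$ sets of diameter at most $\alpha/2$. In block $j$, let $J_j^*$ consist of the layers whose $\bm M_t$ lies in the most frequently visited set. The resulting $\bm G_j$ has $\sigma_R(\bm G_j)\ge g_0:=\alpha/(2K_0)$. The choice $J^*$ is nonrandom.

Put $\bm\Theta(J)=\bm F^\top\bm X(J)$. Apply Proposition \ref{prop:power} to $J^*$ and to the full blocks, and note that $0\le\bm X(J)\le\bm X$ entrywise. For a constant $C_1$ and large $n$, with probability at least $0.99$,
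\begin{equation}\label{eq:good}
\sigma_R(\bm\Theta(J^*))\ge g_0^\ell/2,\qquad|\Omega|\le C_1p,\qquad\|\bm x\|_1\le C_1,\qquad\|\bm x\|^2\le C_1/p,
\end{equation}
for every column $\bm x$ of every $\bm X(J)$. Condition on a realization of Step 1 that satisfies \eqref{eq:good}. Then $\|\bm\Theta(J)\|\le C_2:=\sqrt kC_1/\alpha$ for all $J$.

For a later layer $t$, each entry of $\bm Y_t(J)-\bm\Theta(J)^\top\bm M_t\bm\Theta(J)$ has mean at most $C_1/p$ in absolute value, owing to the missing diagonal. Its variance is at most $2C_1^2/(\rho p^2)=2C_1^2/\log^2n$. So for each fixed $\epsilon>0$, uniformly in $J$ and $t$,
\begin{equation}\label{eq:read}
\Prb\big(\|\bm Y_t(J)-\bm\Theta(J)^\top\bm M_t\bm\Theta(J)\|>\epsilon\big)\le\gamma_n(\epsilon)\to0 .
\end{equation}

\emph{Step 2: the selected candidate is good.} Set $h=\alpha g_0^{2\ell}/8$, so that $\sigma_R(\bm\Theta(J^*)^\top\bm M_t\bm\Theta(J^*))\ge2h$ for all $t$. Call a layer accurate for $J$ if the error in \eqref{eq:read} is at most $h/2$. There are $2^{\ell L}$ candidates and the layers are independent. Hence the probability that some candidate has at least $L/2$ inaccurate layers is at most
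\[
2^{\ell L}\,2^L\,\gamma_n(h/2)^{L/2}\to0 .
\]
Outside this event, $J^*$ has score at least $R$. A candidate $J$ with score $j\ge1$ has an accurate layer $t$ with $\sigma_j(\bm Y_t(J))\ge h$, and therefore $\sigma_j(\bm\Theta(J)^\top\bm M_t\bm\Theta(J))\ge h/2$. This forces $j\le R$. So $\widehat J$ has score $R$, and $\bm\Theta=\bm\Theta(\widehat J)$ satisfies $\sigma_R(\bm\Theta)\ge c_3:=h/(2C_2)$. Condition on such a realization of Step 2.

\emph{Step 3: the retained layers do not cancel.} Let $\epsilon=\min\{1,\alpha c_3^2/12\}$. Partition the symmetric $k\times k$ matrices of norm at most $C_2^2+1$ into a constant number $K_1$ of cells of diameter at most $\epsilon$. A layer whose $\bm Y_t(\widehat J)$ lies outside this ball receives no label.

By \eqref{eq:read} and Markov's inequality, with probability $1-o(1)$ all but an $o(1)$ fraction of the layers in each block have error at most $\epsilon$. These layers all receive labels. Two of them with the same label satisfy $\|\bm\Theta^\top(\bm M_t-\bm M_{t'})\bm\Theta\|\le3\epsilon$, and hence $\|\bm M_t-\bm M_{t'}\|\le\alpha/4$. For the most frequent label of each block it follows that
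\[
\sigma_R(\bm G_j)\ge\frac{3\alpha}{4K_1}-o(1)\ge g:=\frac{\alpha}{2K_1}.
\]
The labels depend only on edges inside $\Omega$, which are independent of the matrices $\bm A_t^\Omega$. We may therefore condition on the labels and apply Proposition \ref{prop:power} with $B'=B$. Its error terms vanish, because $|\Omega|=o(n)$ and $n/p^2\le1/\log^2n$. By \eqref{eq:dk}, the output has the required precision with probability $1-o(1)$.

\emph{Memory and length.} In Step 1, the number of stored edges is at most the total mass of the iterates, which is $O_P(p)$. In Step 3, the partial iterates of one block have expected total mass at most $B$ times the mass of the previous iterate, so they are also $O_P(p)$. Step 2 stores on average at most $L\rho|\Omega|^2\le C_1^2L\log^2n$ edges. This is $o(p)$, since
\[
L=B\rho^{-1/2}(n^2\rho)^{-1/2}\le2\rho^{-1/2}n^{-\eta/6}.
\]
A cap of $O(p)$ stored items is thus exceeded with probability at most $0.01$. Each item and each of the constantly many counters takes $O(\log n)$ bits.

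The total failure probability, including the choice of anchors, is at most $0.03+o(1)$. So the measurement is reliable for large $n$. It uses $2(\ell+1)L=O(n^{\eta/3}/d)$ layers, which gives $W_0\le W$. Lemma \ref{lem:scan} completes the proof. \hfill$\blacksquare$

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:lower}.}
Here $C$ denotes absolute constants. Let $m=\lfloor n/2\rfloor$. For $u\in\{\pm1\}^m$ and $U\subset[m]$, write $u^U=\prod_{i\in U}u_i$ and $\omega=\omega(u)=\sum_iu_i$. Products of sign vectors are coordinatewise, and $\E_u$ is the uniform average. A function $\phi$ on $\{\pm1\}^m$ has Fourier coefficients $\widehat\phi(U)=\E_u[\phi(u)u^U]$.

Write $\phi\dom\phi'$ if $0\le\widehat\phi(U)\le\widehat{\phi'}(U)$ for all $U$. This order is preserved by sums and products, and it implies $\E_u\phi\le\E_u\phi'$. We use the hypercontractive inequality \citep[Chapter 9]{ODonnell2014},
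\begin{equation}\label{eq:hyper}
\sum_U\lambda^{|U|}\widehat\phi(U)^2\le\big(\E_u|\phi|^{1+\lambda}\big)^{2/(1+\lambda)},\qquad0\le\lambda\le1,
\end{equation}
and the sub-Gaussian bound
\begin{equation}\label{eq:subg}
\E_ue^{\beta\omega^2}\le(1-\beta n)^{-1/2},\qquad0\le\beta<1/n .
\end{equation}
The latter follows by writing $e^{\beta\omega^2}=\E e^{\sqrt{2\beta}\,\omega\zeta}$ for a standard normal $\zeta$.

\medskip
\emph{Step 1: the hard layers.} Index $2m$ of the nodes by pairs $(i,a)\in[m]\times\{\pm1\}$, and leave any remaining node isolated. Let $\bm 1$ be the indicator vector of the $2m$ nodes. For $z\in\{\pm1\}^m$, let $\bm v_z$ have entry $az_i$ at node $(i,a)$. For $\xi\in\{\pm1\}$, put
\[
\bm P^{z,\xi}=\frac\rho2\big(\bm 1\bm 1^\top+\xi\,\bm v_z\bm v_z^\top\big).
\]
The entries are $0$ or $\rho$. Since $\bm v_z\perp\bm 1$, the nonzero eigenvalues are $m\rho$ and $\xi m\rho$, so Assumption \ref{as:signal} holds. The column space does not depend on $\xi$. A \emph{$z$-layer} is a network drawn from $\bm P^{z,\xi}$. For the class $\mathcal P$, $\xi$ is a fresh uniform sign in each layer. For $\mathcal P_+$, $\xi=1$.

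We replace a $z$-layer by an observation $O$ that is at least as informative. It has three parts:
\begin{itemize}
\item an Erd\H os--R\'enyi graph $\mathcal G$ on $[m]$ with edge probability $q=1-(1-\rho)^2\le2\rho$;
\item the signs $y_{ij}=\xi z_iz_j$ for $ij\in\mathcal G$;
\item an independent bit $\iota$, together with the value of $\xi$ if $\iota=1$.
\end{itemize}
For $\mathcal P$ we take $\Prb(\iota=1)=1-(1-\rho)^{2m}\le d$, and for $\mathcal P_+$ we take $\iota=1$.

A $z$-layer can be generated from $O$ without knowing $z$. For each $ij\in\mathcal G$, draw the two edges $(i,a)(j,a')$ with $aa'=y_{ij}$ as Bernoulli$(\rho)$ variables conditioned not to be both zero. If $\iota=1$, draw $2m$ further Bernoulli$(\rho)$ variables, conditioned in the case of $\mathcal P$ not to be all zero. When $\xi=1$, they are the self-loops, if these are observed. When $\xi=-1$, the first $m$ of them are the edges $(i,1)(i,-1)$. No other edges are present.

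\medskip
\emph{Step 2: the second moment of one layer.} Let $Q_z$ be the law of $O$, let $Q_0=\E_zQ_z$, and let $\Lambda_z=\mathrm dQ_z/\mathrm dQ_0$. Thus $Q_0$ describes a layer with its own fresh $z$. For a set $E$ of edges, let $\partial E$ be its set of vertices of odd degree. Define the $\mathbb F_2$-linear space
\[
\mathcal C=\{\partial E:\ E\subset\mathcal G,\text{ with $|E|$ even if }\iota=0\}.
\]
Fix $(\mathcal G,\iota)$ and put $u=zz'$. If $\iota=0$, the conditional laws of $O$ under $z$ and $z'$ are equal when $u_iu_j$ is constant over the edges of $\mathcal G$. If $\iota=1$, they are equal when $u_iu_j=1$ on all edges. Otherwise they have disjoint supports. In both cases, equality holds exactly when $u^U=1$ for all $U\in\mathcal C$.

So $\{\pm1\}^m$ splits into $|\mathcal C|$ classes of equal size, and $\Lambda_z$ equals $|\mathcal C|$ on the support of $Q_z$. The conditional mean of $\Lambda_z\Lambda_{z'}$ under $Q_0$ is $|\mathcal C|$ if $z$ and $z'$ are in the same class, and zero otherwise. This equals $\sum_{U\in\mathcal C}u^U$. Therefore
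\[
\E_{Q_0}[\Lambda_z\Lambda_{z'}]=\kappa(zz'),\qquad\text{where }\widehat\kappa(U)=\Prb(U\in\mathcal C)=:\pi_{|U|}.
\]

Clearly $\pi_0=1$, and $\pi_j=0$ for odd $j$. If $\partial E=U$ and $|U|=2j$, then $E$ is an edge-disjoint union of cycles and of $j$ paths that pair up $U$. Since $mq\le d\le1/2$, a union bound over pairings and paths gives
\begin{equation}\label{eq:pij}
\pi_{2j}\le(2j-1)!!\Big(\sum_{l\ge1}m^{l-1}q^l\Big)^j\le a_j:=(2j-1)!!\,(4\rho)^j .
\end{equation}
For $\mathcal P$ and $j=1$ there is a better bound. Either the path has length at least two, or it is a single edge. In the latter case, $\iota=1$ or there is a cycle avoiding that edge. Hence
\[
\pi_2\le q\sum_{l\ge1}d^l+q\Big(d+\sum_{l\ge3}d^l\Big)\le4qd\le8n\rho^2 .
\]
For both classes we have shown
\begin{equation}\label{eq:pi2}
\pi_2\le8\nu/n .
\end{equation}
Because $\sum_{|U|=2j}u^U\dom\omega^{2j}/(2j)!$ and $a_j/(2j)!=(2\rho)^j/j!$, these bounds give
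\begin{equation}\label{eq:kappa}
\kappa\dom e^{2\rho\omega^2},\qquad\text{and for $\mathcal P$,}\quad
\kappa\dom\bar\kappa:=e^{2\rho\omega^2}-2\rho\omega^2+4n\rho^2\omega^2 .
\end{equation}

\medskip
\emph{Step 3: two inequalities for the memory.} Steps 3 and 4 prove the following claim.

\begin{quote}
\textbf{Claim.} There is an absolute constant $c_1>0$ with the following property. Let $z$ be uniform. Let a chain on $2^{s+1}$ states start from a state independent of $z$ and make $D$ updates, each a randomized function of the time, the current state and a new observation. Suppose that $1\le D\le T$ and $D\le c_1\max\{1/d,\,n/(s^2\nu)\}$. Compare observations that are independent draws from $Q_z$, for the one common $z$, with independent draws from $Q_0$. The two marginal laws of the final state are within $0.1$ in total variation.
\end{quote}

Denote the two experiments by $\Prb_1$ and $\Prb_0$. Modify the chain so that, after each update, its state is replaced by a uniform one with probability $1/(50D)$. This changes each final law by at most $0.02$. Total variation is at most half the square root of the $\chi^2$ divergence, so it suffices to show $\chi^2\le0.01$ for the modified chain. Since $D\le T\le2^s$, every state $\sigma$ now has
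\[
\Prb_1(S_t=\sigma)\ge\frac{1}{100D\,2^s}\ge e^{-b}\qquad(t\ge1),\qquad\text{where } b=6s .
\]

Define $f_{t,\sigma}(z)=\Prb_1(S_t=\sigma\mid z)/\Prb_0(S_t=\sigma)$, and put
\[
\psi_t(u)=\E_0\E_z\big[f_{t,S_t}(z)f_{t,S_t}(zu)\big],\qquad
w_t(U)=\widehat\psi_t(U)=\E_0\big[\widehat f_{t,S_t}(U)^2\big].
\]
Both $\psi_t$ and $w_t$ are nonnegative, and $\psi_0\equiv1$. Moreover $w_t(\emptyset)=1+\chi^2$ at time $t$, so our goal is $w_D(\emptyset)\le1.01$.

The update rule does not depend on $z$, so
\[
f_{t+1,S_{t+1}}(z)=\E_0\big[f_{t,S_t}(z)\Lambda_z(O_{t+1})\mid S_{t+1}\big].
\]
Under $\Prb_0$, $S_t$ and $O_{t+1}$ are independent. Jensen's inequality therefore gives
\[
w_{t+1}(U)\le\E_0\Big(\E_z\big[z^Uf_{t,S_t}(z)\Lambda_z(O_{t+1})\big]\Big)^2=\E_u\big[u^U\psi_t(u)\kappa(u)\big].
\]
This is the first inequality:
\begin{equation}\label{eq:rec}
\psi_{t+1}\dom\psi_t\,\kappa .
\end{equation}

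The posterior density of $z$ given $S_t=\sigma$, relative to the uniform law, is $\phi=f_{t,\sigma}/\widehat f_{t,\sigma}(\emptyset)$. It has mean one and is at most $e^b$; for $t=0$ it is constant. Hence $\E_u\phi^{1+\lambda}\le e^{b\lambda}$. Apply \eqref{eq:hyper}, multiply by $\widehat f_{t,\sigma}(\emptyset)^2$, and average under $\Prb_0$. This gives the second inequality:
\begin{equation}\label{eq:cap}
\sum_U\lambda^{|U|}w_t(U)\le e^{2b\lambda}\,w_t(\emptyset),\qquad0\le\lambda\le1 .
\end{equation}

\medskip
\emph{Step 4: solving the recursion.} If $dD\le1/200$, then \eqref{eq:rec}, \eqref{eq:kappa} and \eqref{eq:subg} give
\[
w_D(\emptyset)\le\E_ue^{2\rho D\omega^2}\le(1-2dD)^{-1/2}\le1.01 .
\]
Suppose from now on that $dD>1/200$. Taking $c_1\le1/200$, the hypothesis of the claim gives
\begin{equation}\label{eq:small}
Db^2\nu/n\le36c_1,\qquad\text{and hence}\qquad b^2\le7200\,c_1\,nd/\nu .
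\end{equation}
Here $nd/\nu$ equals $1/\rho$ for $\mathcal P$ and $n$ for $\mathcal P_+$. For small $c_1$ we thus have $\rho b^2\le1/60$ for both classes, and $b^2\le n$ for $\mathcal P_+$.

\smallskip
\emph{Case 1: $b^2\le n$.} For $1\le j\le b$, inequality \eqref{eq:cap} with $\lambda=j/b$ gives
\[
\sum_{|U|=2j}w_t(U)\le(eb/j)^{2j}w_t(\emptyset).
\]
With $\lambda=1$ it bounds the total weight by $e^{2b}w_t(\emptyset)$. Also $a_j\le(4\rho j)^j$, and $a_j$ is nonincreasing for $2j\le m$ because $4\rho m\le1$. By \eqref{eq:rec}, $w_{t+1}(\emptyset)\le\sum_U\pi_{|U|}w_t(U)$. Combining these facts with \eqref{eq:pij} and \eqref{eq:pi2},
\[
\frac{w_{t+1}(\emptyset)}{w_t(\emptyset)}
\le1+\frac{8e^2b^2\nu}{n}+\sum_{j=2}^b(4e^2\rho b^2)^j+(4e^2\rho b)^b
\le1+\frac{8e^2b^2\nu}n+C\rho^2b^4 ,
\]
where we used $4e^2\rho b^2\le1/2$. Since $\rho^2b^4\le b^2d^2/n\le b^2\nu/n$, we obtain $w_D(\emptyset)\le\exp(CDb^2\nu/n)$. By \eqref{eq:small}, this is at most $1.01$ for small $c_1$.

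\smallskip
\emph{Case 2: $b^2>n$.} Now the class is $\mathcal P$, and the term $\rho^2b^4$ above is too large. We follow instead the potential
\[
\Phi_t(\beta)=\E_u\big[\psi_t\,e^{\beta\omega^2}\big]\ \ge\ w_t(\emptyset),\qquad\beta\ge0 .
\]
For every real $\theta$, inequality \eqref{eq:cap} gives
\[
\E_u\big[\psi_te^{\theta\omega}\big]=(\cosh\theta)^m\sum_U(\tanh\theta)^{|U|}w_t(U)\le w_t(\emptyset)\,e^{m\theta^2/2+2b|\theta|}.
\]
Regard $\psi_t/w_t(\emptyset)$ as a probability density for $u$. By Chernoff's bound, under this density the event $|\omega|>x$ has probability at most
\[
2e^{-(x-2b)^2/(2m)}\le2e^{-x^2/(4n)}\qquad\text{for }x\ge4b .
\]
The variable $|\omega|\mathbf 1\{|\omega|>4b\}$ therefore has the tail bound $2e^{-x^2/(4n)}$ for all $x\ge0$. Integrating,
\begin{equation}\label{eq:tail}
\E_u\big[\psi_t\,\omega^4e^{\omega^2/(8n)}\mathbf 1\{|\omega|>4b\}\big]\le Cn^2\,w_t(\emptyset).
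\end{equation}

We next bound $\bar\kappa$ pointwise. Put $y=2\rho\omega^2$ and $\vartheta=68\rho^2b^2$. If $|\omega|\le4b$, then $y\le1$, and
\[
\bar\kappa\le1+y^2+4n\rho^2\omega^2\le1+\vartheta\omega^2 .
\]
If $|\omega|>4b$, then $\omega^2>n$, and $\bar\kappa\le1+y^2e^y/2+4\rho^2\omega^4$. In both cases,
\begin{equation}\label{eq:point}
\bar\kappa\le e^{\vartheta\omega^2}+6\rho^2\omega^4e^{2\rho\omega^2}\mathbf 1\{|\omega|>4b\}.
\end{equation}

Let $0\le\beta\le1/(16n)$. Then $\beta+2\rho\le1/(8n)$, as $d\le1/32$. The function $e^{\beta\omega^2}$ has nonnegative Fourier coefficients, so \eqref{eq:rec} and \eqref{eq:kappa} give $\Phi_{t+1}(\beta)\le\E_u[\psi_t\bar\kappa e^{\beta\omega^2}]$. Since $\psi_t\ge0$ pointwise, we may insert \eqref{eq:point} and then use \eqref{eq:tail}:
\[
\Phi_{t+1}(\beta)\le\Phi_t(\beta+\vartheta)+Cd^2w_t(\emptyset)\le(1+Cd^2)\,\Phi_t(\beta+\vartheta).
\]
By \eqref{eq:small} and $b^2>n$, both $nD\vartheta$ and $Dd^2$ are at most $Cc_1$. For small $c_1$ we have $D\vartheta\le1/(16n)$, so we can iterate $D$ times from $\beta=0$. Together with \eqref{eq:subg}, this yields
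\[
w_D(\emptyset)=\Phi_D(0)\le e^{CDd^2}\Phi_0(D\vartheta)\le e^{CDd^2}(1-nD\vartheta)^{-1/2}\le1.01 .
\]
The claim is proved.

\medskip
\emph{Step 5: reduction to change points.} Take $c=c_1/4$, so that the claim applies with $D=\Delta$ and with $D=2\Delta$. Let $z$ and $z'$ be independent and uniform, and consider two experiments.
\begin{itemize}
\item[(A)] The first $2\Delta$ layers are $z$-layers.
\item[(B)] The first $\Delta$ layers are $z$-layers, and the next $\Delta$ are $z'$-layers.
\end{itemize}
In both, all later layers have probability matrix $\rho\bm 1\bm 1^\top$.

In (A), the sequence belongs to $\mathcal Q(\Delta)$ and $\Gamma=\{2\Delta+1\}$. In (B), the squared jump at time $\Delta+1$ is $2(1-\langle z,z'\rangle^2/m^2)$. By Markov's inequality it is at least one, except with probability at most $2/m$. Outside this event, the sequence belongs to $\mathcal Q(\Delta)$ and $\Gamma=\{\Delta+1,2\Delta+1\}$.

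Add one bit to the state of the tracker, recording whether it has announced a point at distance less than $\Delta/2$ from $\Delta+1$. By Step 1, the enlarged state is a chain of the kind in the claim. Let $\mu$ be its law after $2\Delta$ independent observations from $Q_0$.

Under (A), the law of the state at time $2\Delta$ is within $0.1$ of $\mu$. Under (B), first replace the $z$-layers by observations from $Q_0$. This changes the law at time $\Delta$ by at most $0.1$. It changes the law at time $2\Delta$ by no more, because the $z'$-layers are independent of the past. Then replace the $z'$-layers, using the claim again. So under (B) the law is within $0.2$ of $\mu$. The later layers are independent of the past and have the same law in both experiments. Hence the final laws of the extra bit differ by at most $0.3$.

If $H(\widehat\Gamma,\Gamma)<\Delta/2$, the extra bit ends at zero when $\Gamma=\{2\Delta+1\}$, and at one when $\Gamma=\{\Delta+1,2\Delta+1\}$. Therefore
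\[
2\sup_{\mathcal Q(\Delta)}\Prb\big(H(\widehat\Gamma,\Gamma)\ge\Delta/2\big)\ge0.7-\frac2m\ge\frac23 ,
\]
since $m\ge60$. \hfill$\blacksquare$

\end{document}
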